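\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\VS}{\mathcal{V}^{\mathrm{SBD}}}
\newcommand{\VC}{\mathcal{V}^{\mathrm{CFD}}}

\title{A Short Proof of the Variance Bounds for Conditional Front-door
Adjustment Under Non-adherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When patients may not take the treatment they are assigned, the effect of
assignment can be estimated by standard backdoor adjustment (SBD) or by
conditional front-door adjustment (CFD). Chen, Chang and Wiens (2025) bounded the
asymptotic variance of SBD from below, that of CFD from above, and their
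difference from below. Their proof computes the variances of three estimators
separately. We replace these computations with one observation. Each estimator is
linear in the outcomes, returns zero on a constant outcome, and returns the same
number when intake is substituted for the outcome. The estimators therefore differ
only in how they weight the outcome noise, and one elementary lemma on group means
gives all the bounds, under both one-sided and two-sided non-adherence. The proof
needs only finite second moments. It also identifies the cases of equality and
sharpens the bound on the difference.
\end{abstract}

\paragraph*{Data and Code Availability}
No data or code were used.

\paragraph*{Institutional Review Board (IRB)}
The work is mathematical and involves no human subjects.

\section{Introduction}\label{sec:introduction}
We revisit the comparison of two ways to estimate the effect of assigning a
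treatment that may or may not be taken. The target is the \emph{conditional average
treatment effect of the assignment (CATEA)}. Standard backdoor adjustment (SBD)
subtracts the mean outcomes of the two assignment arms. Conditional front-door
adjustment (CFD) multiplies an estimated effect of assignment on intake by an
estimated effect of intake on the outcome.

The main theoretical result of \citet[Propositions 1--3]{chen2025} compares the
asymptotic variances of these estimators and gives conditions under which CFD is
the more precise. Their proof (Appendix D of that paper) applies the law of total
variance separately to SBD, one-sided CFD and two-sided CFD. Each case is expanded
into variances and covariances of sample means. A further six-term expansion
expresses the outcome variance within an arm in terms of the intake groups.

These expansions can be avoided by decomposing the \emph{outcome} before taking any
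variance. Since intake $A$ is binary, we can write
\[
  Y=\text{constant}+\Delta_Y A+\text{noise},
\]
where $\Delta_Y$ is the effect of intake. All three estimators remove the constant
and agree on the second term. What remains is a weighted sum of conditionally
independent noise terms, whose variance is a sum of squares. This paper contributes:
\begin{itemize}
  \item one short, self-contained argument for all three propositions in both
  non-adherence settings, including the treatment of empty cells and the passage
  to the limit;
  \item the exact list of degenerate cases in which the strict inequalities of
  \citet{chen2025} must be replaced by equalities;
  \item a stronger form of their variance reduction bound, in which $\Delta_Y$ does
  not appear.
\end{itemize}

\section{Related Work}\label{sec:related}
The estimators and the bounds to be proved are those of \citet{chen2025}, whose
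appendix also arrives at the limits in our Lemma~\ref{lem:limits}. They follow
\citet{rahier2021}, who studied a product estimator for binary outcomes under
randomized assignment and one-sided non-adherence. The derivation of
\citet{chen2025} does not treat empty cells, and it exchanges expectations with
reciprocals and limits without an error bound. We confirm that the limits are
correct.

The closest alternative route is semiparametric. Starting from the efficient
influence functions of \citet{hahn1998} and \citet{fulcher2020},
\citet[Proposition 1]{gorbach2023} compute the difference between the efficiency
bounds for backdoor and conditional front-door (``two-door'') identification. Their
formula already shows that the effect of the mediator on the outcome cancels. In a
single stratum it agrees with the two-sided difference found here, so we do not
claim that cancellation as new. However, their positivity assumption excludes
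one-sided non-adherence, and their asymptotic variance is the variance of a limiting
distribution. To reach $\lim n\Var$ along this route, one must also prove asymptotic
linearity of the plug-in estimators and uniform integrability of their squared,
rescaled errors. Our argument works with the variances directly and uses no
influence functions, delta method or central limit theorem.

The ingredients of our argument are classical. Regressing the outcome on an
intermediate variable to study precision goes back to \citet{cox1960}; see also
\citet{ramsahai2012}, \citet{hayashi2014} and \citet{gupta2021}. The two residuals
we use also appear in the influence functions just mentioned. Conditioning on group
sizes and controlling their reciprocals is standard in the analysis of
post-stratification \citep{miratrix2013}, and \citet{chen2025} condition in the same
way. Our contribution is to reduce all three estimators to that standard calculation
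through one identity.

\section{Background}\label{sec:background}

\subsection{Problem setup}
As in \citet{chen2025}, we fix a value $x_0$ of the confounders and condition on it
throughout. We observe $n$ independent copies $(t_i,a_i,y_i)$ of $(T,A,Y)$, where
the assignment $T$ and the intake $A$ are binary and the outcome $Y$ is real with
finite variance. We take $Y$ not to be almost surely constant, since otherwise both
sides of every bound below are zero.

\emph{Arm} $t$ consists of the samples with $t_i=t$, and \emph{cell} $(a,t)$ of the
samples with $(a_i,t_i)=(a,t)$. For any variable $z$, let $\bar z_{\cdot t}$ and
$\bar z_{at}$ denote its sample means over the arm and the cell. The mean over an
empty group is set to zero. Appendix~\ref{sec:appendix:limits} shows that the other
usual conventions give the same limits. Let $\hat\pi_t$ be the fraction of samples
in arm $t$, and let $\hat\Delta_A=\bar a_{\cdot1}-\bar a_{\cdot0}$.

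\subsection{Non-adherence settings}
Non-adherence is \emph{one-sided} (os) if $T=0$ forces $A=0$. The admissible cells
are then $(0,0)$, $(0,1)$ and $(1,1)$, and $\hat\Delta_A=\bar a_{\cdot1}$. In the
\emph{two-sided} (ts) setting all four cells are admissible.

\subsection{SBD-based approach}
In either setting, the SBD estimator is
\begin{equation}\label{eq:sbd}
  \hat\Phi^{\mathrm{SBD}}=\bar y_{\cdot1}-\bar y_{\cdot0}.
\end{equation}

\subsection{CFD-based approach}
The CFD estimators of \citet[Appendix D.1]{chen2025} are
\begin{align}
  \hat\Phi^{\mathrm{CFD}}_{\mathrm{os}}
   &=\hat\Delta_A\big[\bar y_{11}-\hat\pi_0\bar y_{00}-\hat\pi_1\bar y_{01}\big],
   \label{eq:os}\\
  \hat\Phi^{\mathrm{CFD}}_{\mathrm{ts}}
   &=\hat\Delta_A\big[\hat\pi_0(\bar y_{10}-\bar y_{00})
      +\hat\pi_1(\bar y_{11}-\bar y_{01})\big].
   \label{eq:ts}
\end{align}

\subsection{Identifiability assumptions}
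The causal model of \citet{chen2025} has positivity, full mediation and no
unobserved confounding. Within a stratum it is the chain $T\to A\to Y$, so $Y$ is
independent of $T$ given $A$. We need only the following consequences, both of which
are used in their Appendix D.2.

\begin{assumption}[Positivity]\label{as:pos}
$0<P(T=1)<1$.
\end{assumption}
\begin{assumption}[Mediation in two moments]\label{as:med}
$\E[Y\mid A,T]=\E[Y\mid A]$ and $\Var(Y\mid A,T)=\Var(Y\mid A)$.
\end{assumption}

\section{Theoretical Analysis}\label{sec:theory}
This section states the bounds. Their complete proof is in
Appendix~\ref{sec:appendix}.

\subsection{Setup}
For $a,t\in\{0,1\}$, write
\begin{align*}
  \pi_t&=P(T=t), & p_t&=\E[A\mid T=t], & \mu_a&=\E[Y\mid A=a],\\
  \omega_{at}&=P(A=a,T=t), & v_t&=p_t(1-p_t), & \sigma_a^2&=\Var(Y\mid A=a).
\end{align*}
In the notation of \citet{chen2025}, $p_t$ and $v_t$ are $\E(A_t)$ and
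$\mathbb{V}(A_t)$, while $\mu_a$ and $\sigma_a^2$ are $\E(Y_a)$ and
$\mathbb{V}(Y_a)$. With $\Delta_A=p_1-p_0$ and $\Delta_Y=\mu_1-\mu_0$, the CATEA is
$\Delta_A\Delta_Y$. Let $\rho$ be the smallest $\omega_{at}$ among the admissible
cells. The bounds for CFD divide by $\rho$, so we assume $\rho>0$ whenever CFD is
involved. Finally, put
\[
  \VS=\lim_{n\to\infty}n\Var(\hat\Phi^{\mathrm{SBD}}),\qquad
  \VC=\lim_{n\to\infty}n\Var(\hat\Phi^{\mathrm{CFD}}).
\]
The existence of these limits is part of what we prove.

\subsection{Asymptotic Variance Bounds}
Each statement covers both settings. Substituting $p_0=v_0=0$ gives the one-sided
form displayed by \citet{chen2025}.

\begin{proposition}\label{prop:sbd}
The SBD estimator satisfies
\[
  \VS\ \ge\ \sigma_0^2(2-p_0-p_1)+\sigma_1^2(p_0+p_1)+(v_0+v_1)\Delta_Y^2 .
\]
The inequality is strict unless both sides are zero.
\end{proposition}

\begin{proposition}\label{prop:cfd}
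The CFD estimators satisfy
\[
  \VC\ \le\ \frac1\rho\Big((\sigma_0^2+\sigma_1^2)\Delta_A^2
      +(v_0+v_1)\Delta_Y^2\Big).
\]
The inequality is strict except in the following cases, where equality holds:
$\Delta_Y=\Delta_A=0$ in the two-sided setting, and $\Delta_Y=\sigma_0=0$ with
$\omega_{11}=\rho$ in the one-sided setting.
\end{proposition}

\citet{chen2025} write both inequalities as strict. The propositions recover their
statements in every case in which those statements are true.

\subsection{Analytical Comparison}
\begin{proposition}\label{prop:gap}
If $\sigma_0^2=\sigma_1^2=V_Y$, then
\[
  \VS-\VC\ \ge\ 4V_Y-\frac{2V_Y\Delta_A^2}{\rho}
  \ >\ 2V_Y-\frac{2V_Y\Delta_A^2}{\rho}-\frac{1-\rho}{\rho}(v_0+v_1)\Delta_Y^2 .
\]
\end{proposition}

Take $v_0=0$ and $v_1=V_A$ in the one-sided setting, and $v_0=v_1=V_A$ in the
two-sided setting. The last expression then gives the two explicit bounds in
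Appendix D.4 of \citet{chen2025}. Each is at least
\[
  2\Big(V_Y-\frac{V_Y\Delta_A^2}{\rho}-\frac{(1-\rho)V_A\Delta_Y^2}{\rho}\Big),
\]
which is their Proposition 3 with the constant in $\mathcal O(\cdot)$ made explicit.
The middle expression says more: when $V_Y>0$, CFD has the smaller asymptotic
variance as soon as $\Delta_A^2<2\rho$, however large $\Delta_Y$ is.

\subsection{Limitations of CFD}
A small $\Delta_Y$ does not by itself favor CFD. Consider the two-sided setting with
$\pi_1=1/2$, $p_0+p_1=1$ and $\sigma_0^2=\sigma_1^2=V_Y>0$.
Equation~\eqref{eq:gap} below becomes
\[
  \VS-\VC=4V_Y\,\frac{1-2\Delta_A^2}{1-\Delta_A^2}.
\]
Thus SBD is the more precise whenever $\Delta_A^2>1/2$, even if $\Delta_Y=0$ and the
CATEA vanishes. This agrees with the finding of \citet{gorbach2023} that neither
adjustment dominates the other.

\section{Conclusion}\label{sec:conclusion}
SBD and CFD inherit the same error from the estimated effect of assignment on
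intake. They differ only in the weights they give to the outcome noise. All the
variance bounds follow from the squares of those weights.

\textbf{Limitations.}
Like the original propositions, these results concern sample means in a single
stratum with binary assignment and intake. They make no claim about estimators that
share information across strata, such as the LobsterNet architecture of
\citet{chen2025}.

\begin{thebibliography}{99}
\bibitem[Chen et~al.(2025)]{chen2025}
W.~Chen, T.~Chang, and J.~Wiens.
Conditional front-door adjustment for heterogeneous treatment assignment effect
estimation under non-adherence.
In \emph{CHIL}, PMLR 287, 2025. arXiv:2505.05677.

\bibitem[Cox(1960)]{cox1960}
D.~R. Cox.
Regression analysis when there is prior information about supplementary variables.
\emph{J. R. Stat. Soc. B}, 22:172--176, 1960.

\bibitem[Fulcher et~al.(2020)]{fulcher2020}
I.~R. Fulcher, I.~Shpitser, S.~Marealle, and E.~J. Tchetgen~Tchetgen.
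Robust inference on population indirect causal effects: the generalized front door
criterion. \emph{J. R. Stat. Soc. B}, 82:199--214, 2020.

\bibitem[Gorbach et~al.(2023)]{gorbach2023}
T.~Gorbach, X.~de~Luna, J.~Karvanen, and I.~Waernbaum.
Contrasting identifying assumptions of average causal effects: robustness and
semiparametric efficiency. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2111.15233.

\bibitem[Gupta et~al.(2021)]{gupta2021}
S.~Gupta, Z.~C. Lipton, and D.~Childers.
Estimating treatment effects with observed confounders and mediators.
In \emph{UAI}, 2021. arXiv:2003.11991.

\bibitem[Hahn(1998)]{hahn1998}
J.~Hahn.
On the role of the propensity score in efficient semiparametric estimation of
average treatment effects. \emph{Econometrica}, 66:315--331, 1998.

\bibitem[Hayashi and Kuroki(2014)]{hayashi2014}
T.~Hayashi and M.~Kuroki.
On estimating causal effects based on supplemental variables.
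In \emph{AISTATS}, PMLR 33:312--319, 2014.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Miratrix et~al.(2013)]{miratrix2013}
L.~W. Miratrix, J.~S. Sekhon, and B.~Yu.
Adjusting treatment effect estimates by post-stratification in randomized
experiments. \emph{J. R. Stat. Soc. B}, 75:369--396, 2013.

\bibitem[Rahier et~al.(2021)]{rahier2021}
T.~Rahier, A.~H\'eliou, M.~Martin, C.~Renaudin, and E.~Diemert.
Individual treatment prescription effect estimation in a low compliance setting.
In \emph{KDD}, 2021. arXiv:2008.03235.

\bibitem[Ramsahai(2012)]{ramsahai2012}
R.~R. Ramsahai.
Supplementary variables for causal estimation.
In \emph{Causality: Statistical Perspectives and Applications}. Wiley, 2012.
\end{thebibliography}

\appendix
\section{Asymptotic Variance Derivation}\label{sec:appendix}
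There are three steps:
\begin{enumerate}
  \item Compute the variance of a weighted sum of group means
  (Appendix~\ref{sec:appendix:means}).
  \item Decompose all three estimators at once (Appendix~\ref{sec:appendix:limits}).
  \item Read off the bounds (Appendix~\ref{sec:appendix:bounds}).
\end{enumerate}
We use the strong law of large numbers, bounded convergence, and the following case
of the inequality of \citet{hoeffding1963}: if $N\sim\mathrm{Binomial}(n,q)$, then
$P(N\le nq/2)\le e^{-nq^2/2}$.

\subsection{Compute the variance of a weighted sum of group means}
\label{sec:appendix:means}

\begin{lemma}\label{lem:means}
Let $(G_i,R_i)$ be independent copies of $(G,R)$. Suppose that the label $G$ takes
finitely many values $g$, with probabilities $q_g>0$, and that $\E[R\mid G=g]=0$ and
$\Var(R\mid G=g)=s_g^2<\infty$. Let $\bar R_g$ be the mean of the $R_i$ with $i\le n$
and $G_i=g$. Let $\hat w_g\in[-1,1]$ be functions of $G_1,\dots,G_n$ that converge
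almost surely to constants $w_g$. Then $S=\sum_g\hat w_g\bar R_g$ satisfies
\[
  \E[S\mid G_1,\dots,G_n]=0
  \qquad\text{and}\qquad
  n\Var(S)\to\sum_g\frac{w_g^2s_g^2}{q_g}.
\]
\end{lemma}

\begin{proof}
Let $N_g$ be the size of group $g$. Given the labels,
$S=\sum_i\hat w_{G_i}R_i/N_{G_i}$ is a sum of independent centered terms. This gives
the first claim, and also
\[
  n\Var(S)=\sum_g s_g^2\,\E[Z_g],\qquad
  Z_g=\hat w_g^2\,\frac{n}{N_g}\quad(Z_g=0\text{ if }N_g=0).
\]
Split $\E[Z_g]$ according to whether $N_g>nq_g/2$. The variable
$Z_g\mathbf 1\{N_g>nq_g/2\}$ is at most $2/q_g$ and tends almost surely to
$w_g^2/q_g$, so its mean has the same limit. Since $Z_g\le n$, the other part
contributes at most $ne^{-nq_g^2/2}\to0$.
\end{proof}

\subsection{Decompose all three estimators at once}\label{sec:appendix:limits}
Put $\kappa_a=\pi_0^2/\omega_{a0}+\pi_1^2/\omega_{a1}$, except that
$\kappa_1=1/\omega_{11}$ in the one-sided setting.

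\begin{lemma}\label{lem:limits}
The limits $\VS$ and $\VC$ exist, and
\begin{align}
  \VS&=\Delta_Y^2\sum_t\frac{v_t}{\pi_t}
      +\sum_t\frac{(1-p_t)\sigma_0^2+p_t\sigma_1^2}{\pi_t},\label{eq:vs}\\
  \VC&=\Delta_Y^2\sum_t\frac{v_t}{\pi_t}
      +\Delta_A^2\big(\kappa_0\sigma_0^2+\kappa_1\sigma_1^2\big).\label{eq:vc}
\end{align}
\end{lemma}

\begin{proof}
Cells of probability zero are almost surely empty, and we omit them from all sums.
Each of the estimators \eqref{eq:sbd}--\eqref{eq:ts} has the form
$\hat\Phi=\sum_{a,t}\hat w_{at}\bar y_{at}$. For CFD the weights are displayed in the
definition. For SBD, $\hat w_{at}$ is $2t-1$ times the fraction of arm $t$ with
intake $a$. In each case the weights lie in $[-1,1]$, depend only on the pairs
$(a_i,t_i)$, and converge almost surely to their population values $w_{at}$.

\emph{The identity.} Define residuals $\eta$ and $\varepsilon$ by
\[
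  A=p_T+\eta,\qquad Y=\mu_0+\Delta_YA+\varepsilon .
\]
Let $E_n$ be the event that every cell of positive probability is occupied. On $E_n$,
regard $\hat\Phi$ as a linear function of $(y_1,\dots,y_n)$. It sends constant
vectors to $0$. It sends $(a_1,\dots,a_n)$ to $\hat\Delta_A$: for SBD this is the
definition of $\hat\Delta_A$, and for CFD the square bracket equals $1$. Moreover,
$\hat\Delta_A=\Delta_A+\bar\eta_{\cdot1}-\bar\eta_{\cdot0}$ on $E_n$. Hence
\begin{equation}\label{eq:key}
  \hat\Phi=\Delta_A\Delta_Y
   +\Delta_Y\underbrace{(\bar\eta_{\cdot1}-\bar\eta_{\cdot0})}_{S_A}
   +\underbrace{\sum_{a,t}\hat w_{at}\bar\varepsilon_{at}}_{S_Y}
   +\,r_n,\qquad r_n=0\text{ on }E_n .
\end{equation}

\emph{The remainder.} For every sample, $\bar y_{at}-\bar\varepsilon_{at}$ is
$\mu_a$ or $0$, and $|S_A|\le2$. So $|r_n|$ is bounded by a constant. As
$P(E_n^c)\le\sum_{a,t}(1-\omega_{at})^n$, we have $n\E[r_n^2]\to0$. By the triangle
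inequality for standard deviations, $r_n$ does not affect $\lim n\Var(\hat\Phi)$.

\emph{The variance.} In arm $t$, the residual $\eta$ has mean $0$ and variance $v_t$.
In cell $(a,t)$, the residual $\varepsilon$ has mean $0$ and variance $\sigma_a^2$,
by Assumption~\ref{as:med}. Thus Lemma~\ref{lem:means} applies to $S_A$ with $G=T$,
and to $S_Y$ with $G=(A,T)$. Given the pairs $(a_i,t_i)$, the term $S_A$ is fixed and
$S_Y$ has mean zero, so the two are uncorrelated. Therefore
\[
  n\Var(\hat\Phi)\to\Delta_Y^2\sum_t\frac{v_t}{\pi_t}
   +\sum_{a,t}\frac{w_{at}^2\sigma_a^2}{\omega_{at}} .
\]
For SBD, $|w_{at}|=\omega_{at}/\pi_t$, so
$w_{at}^2/\omega_{at}=P(A=a\mid T=t)/\pi_t$. This gives \eqref{eq:vs}. For CFD,
\eqref{eq:os} and \eqref{eq:ts} show that
$\sum_tw_{at}^2/\omega_{at}=\Delta_A^2\kappa_a$. This gives \eqref{eq:vc}.
\end{proof}

\textbf{Other conventions for empty cells.}
Given the pairs $(a_i,t_i)$, the second moment of $\hat\Phi$ is bounded by a
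constant. Returning a fixed default value on $E_n^c$, or conditioning on $E_n$,
therefore changes the variance by $O(P(E_n^c))=o(1/n)$.

\subsection{Read off the bounds}\label{sec:appendix:bounds}

\begin{proof}[Proof of Proposition~\ref{prop:sbd}]
In \eqref{eq:vs}, replace each factor $1/\pi_t>1$ by $1$. The result is the claimed
bound. All terms are nonnegative, so the decrease is strict unless they all vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cfd}]
We have $1/\pi_t\le1/\rho$. We also have
$\kappa_a\le(\pi_0^2+\pi_1^2)/\rho<1/\rho$, except that
$\kappa_1=1/\omega_{11}\le1/\rho$ in the one-sided setting. Substituting into
\eqref{eq:vc} gives the bound.

Equality holds exactly when no substitution loses anything. Both cells of arm $1$
have probability at least $\rho$, so $v_1>0$ and $\pi_1>\rho$. The first term of
\eqref{eq:vc} thus loses nothing if and only if $\Delta_Y=0$. In that case
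$\sigma_0^2+\sigma_1^2>0$, because $Y$ is not constant. In the two-sided setting, the
second term then loses nothing if and only if $\Delta_A=0$. In the one-sided setting
$\Delta_A=p_1>0$, so it loses nothing if and only if $\sigma_0=0$ and
$\omega_{11}=\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The first terms of \eqref{eq:vs} and \eqref{eq:vc} cancel, leaving
\begin{equation}\label{eq:gap}
  \VS-\VC=V_Y\Big(\frac1{\pi_0\pi_1}-\Delta_A^2(\kappa_0+\kappa_1)\Big).
\end{equation}
The first inequality follows from $\pi_0\pi_1\le1/4$ and $\kappa_a\le1/\rho$. The two
sides of the second inequality differ by
$2V_Y+\frac{1-\rho}{\rho}(v_0+v_1)\Delta_Y^2$. This is positive, since $\rho<1$,
$v_1>0$, and a nonconstant $Y$ has $V_Y>0$ or $\Delta_Y\ne0$.
\end{proof}

\end{document}
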